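# A SHORT PROOF OF THE EXPANSION OF MONOTONE DIVERGENCES, WITH A CORRECTION FOR GENERAL SAMPLE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, based on symmetric polynomials, of the fourth order expansion of Corcuera and Giummolè for monotone divergences that are smooth on finite sample spaces. On finite spaces their theorem is obtained in full. On general spaces their statement is false as printed, already for the Kullback–Leibler divergence. We prove that, for a divergence that is also regular, their formula holds at a point if and only if the divergence has some fourth order Taylor expansion there, in the norm used for the remainder.

*Key words and phrases:* Divergence, Markov kernel, monotonicity, symmetric polynomial, Taylor expansion.

## 1. Introduction

Merging classes of a population cannot make it easier to tell that population from another one. A divergence that respects this principle, for merging and for every other random transformation of the data, is called monotone. Such divergences have very little freedom near the diagonal. Čencov (1972) showed that the quadratic term of a smooth one is a multiple of the Fisher metric. Corcuera and Giummolè (1998) showed that five constants determine it up to fourth order. They state this for finite sample spaces in their Theorem 3.3, and for general ones in their Theorem 4.2.

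Their proof classifies the invariant arrays of orders two, three and four separately, by computing relations among components. Schwachhöfer *et al.* (2017) later classified the invariant tensors of every order, symmetric or not, in terms of partitions of the arguments. The finite case can also be deduced from that more general result.

Here we avoid classifying tensors. At a uniform distribution the whole Taylor polynomial is a symmetric polynomial, hence a polynomial in power sums. A dimension argument then shows that one set of coefficients serves for all sample spaces. No metric, connection or relation among components is needed, and all orders are treated at once.

The passage from uniform to rational to arbitrary probabilities is that of Čencov (1972) and Campbell (1986). The reduction of symmetric polynomials on function spaces to integrals of powers goes back to Nemirovskii and Semenov (1973); see also González *et al.* (1999). The density argument in Section 4 is the one used for tensors by Schwachhöfer *et al.* (2017). None of their theorems is used below.

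The general case requires a correction. The published proof takes a limit of remainders that are not known to be uniform, and two counterexamples in Section 4.1 show that the printed conclusion can fail. We therefore do not prove that statement as printed. Theorem 4.1 gives the limit formula that remains valid under the original hypotheses. It also gives the original expansion, with the original remainder, under a smoothness condition that is both necessary and sufficient.

## 2. Some basic definitions

A *divergence* assigns a value $D(P,Q)\in(-\infty,+\infty]$ to each pair of probability measures on a common measurable space $(\mathcal X,\mathcal A)$. We write $P_\alpha$ for the restriction of $P$ to a finite sub-$\sigma$-field $\mathcal A_\alpha$, and $S_{m-1}$ for the simplex of strictly positive probabilities on $m$ points.

DEFINITION 2.1. A divergence $D$ is

1. *monotone* if $D(KP,KQ)\le D(P,Q)$ for every Markov kernel $K$;
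2. *regular* if $D(P,Q)=\lim_\alpha D(P_\alpha,Q_\alpha)$ along the directed set of finite sub-$\sigma$-fields;
3. *smooth* if, for every $m$, it is finite and of class $C^4$ near the diagonal of $S_{m-1}\times S_{m-1}$.

These are the hypotheses of Corcuera and Giummolè (1998). The third makes precise the standing assumption of their Section 3.2.

When $Q\ll P$ we write $Q=(1+u)P$, so that $u\ge-1$ and $\int u\,dP=0$. We put $\|Q-P\|_r=\|u\|_{L^r(P)}$ and

$$\chi_k(u)=\int u^k\,dP=\int_{\mathcal X}\frac{[Q(dx)-P(dx)]^k}{P(dx)^{k-1}}.$$

For $c=(c_0,\dots,c_4)\in\mathbb R^5$, let

$$\Phi_c=c_0+c_1\chi_2+c_2\chi_3+c_3\chi_4+c_4\chi_2^2 .$$

LEMMA 2.1. *If $D$ is monotone and $u$ is a simple function, then $D(P,(1+u)P)$ depends only on the distribution of $u$ under $P$.*

PROOF. Let $v_1,\dots,v_m$ be the values that $u$ takes with positive probability, and put $A_i=\{u=v_i\}$ and $x_i=P(A_i)$. A statistic equal to $i$ on $A_i$ sends $(P,(1+u)P)$ to the pair $(x,(1+v)x)$ on $m$ points. The kernel $i\mapsto P(\cdot\mid A_i)$ sends this pair back. By monotonicity, the two pairs have the same divergence. □

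## 3. The multinomial case

We recall a classical fact, with its proof.

LEMMA 3.1. *A symmetric polynomial of degree at most $k$ in $u_1,\dots,u_n$ is a linear combination of products of power sums $\sum_i u_i^a$, each product having degree at most $k$.*

PROOF. Averaging its monomials over all permutations, we write the polynomial as a combination of $1$ and of sums

$$M(a_1,\dots,a_s)=\sum u_{i_1}^{a_1}\cdots u_{i_s}^{a_s}$$

over distinct indices, with $a_1+\dots+a_s\le k$. For $s=1$ these are power sums. For $s>1$, the difference $M(a_1,\dots,a_{s-1})M(a_s)-M(a_1,\dots,a_s)$ is a sum of $M$'s with $s-1$ arguments and the same degree. Induction on $s$ completes the proof. □

THEOREM 3.1. *Let $D$ be monotone and smooth. There are constants $D_0,\dots,D_4$, with $D_1\ge0$, such that for every $m$ and every $x\in S_{m-1}$, as $y\to x$ in $S_{m-1}$,*

$$
\begin{aligned}
D(x,y)=D_0&+D_1\sum_{i=1}^m\frac{(y_i-x_i)^2}{x_i}+D_2\sum_{i=1}^m\frac{(y_i-x_i)^3}{x_i^2}+D_3\sum_{i=1}^m\frac{(y_i-x_i)^4}{x_i^3}\\
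&+D_4\Big(\sum_{i=1}^m\frac{(y_i-x_i)^2}{x_i}\Big)^2+o(\|y-x\|^4).
\end{aligned}
$$

PROOF. Let $T_x$ be the fourth order Taylor polynomial at $0$ of $u\mapsto D(x,(1+u)x)$ on the hyperplane $H_x=\{u:\sum_i x_iu_i=0\}$. We must find one $c$ such that $T_x=\Phi_c$ for all $m$ and $x$.

The number $T_x(u)$ is determined by the function $t\mapsto D(x,(1+tu)x)$ near $t=0$. Hence, by Lemma 2.1,

$$T_x(u)\ \text{ depends only on the distribution of } u \text{ under } x. \tag{3.1}$$

*Uniform probabilities.* Let $e_n=(1/n,\dots,1/n)$, and let $\bar u$ be the average of the coordinates of $u\in\mathbb R^n$. By (3.1), the polynomial $T_{e_n}(u_1-\bar u,\dots,u_n-\bar u)$ is symmetric, so Lemma 3.1 applies to it. On $H_{e_n}$ the first power sum vanishes and the $a$-th equals $n\chi_a$. The only products left are thus multiples of $1,\chi_2,\chi_3,\chi_4,\chi_2^2$. Therefore

$$C_n=\{c\in\mathbb R^5:\ T_{e_n}=\Phi_c\text{ on }H_{e_n}\}$$

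is a nonempty affine subspace of $\mathbb R^5$.

*Rational probabilities.* Suppose that every $nx_i$ is an integer, and let $u\in H_x$. Repeating each $u_i$ exactly $nx_i$ times gives an element of $H_{e_n}$ with the same distribution. By (3.1),

$$T_x=\Phi_c\ \text{ on } H_x\qquad\text{for every }c\in C_n. \tag{3.2}$$

In particular $C_{1!}\supseteq C_{2!}\supseteq C_{3!}\supseteq\cdots$. A decreasing sequence of nonempty affine subspaces of $\mathbb R^5$ is eventually constant, so these sets have a common point $c=(D_0,\dots,D_4)$. By (3.2), $T_x=\Phi_c$ for every rational $x$.

*Arbitrary probabilities.* By smoothness, both sides of this identity are continuous in $(x,u)$. Given $u\in H_x$, take rational points $x'\to x$ and subtract from $u$ its mean under $x'$. In the limit, $T_x(u)=\Phi_c(u)$.

Finally, the kernel constantly equal to $x$ gives $D(x,y)\ge D(x,x)=D_0$, so $D_1\ge0$. □

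*Remark.* The constants are unique. Terms of different degrees can be compared separately. On $H_{e_4}$ none of the five functions vanishes identically, and $\chi_4/\chi_2^2$ equals $1$ at $(1,1,-1,-1)$ and $2$ at $(1,-1,0,0)$.

*Remark.* If $D$ is of class $C^k$, the same proof shows that its Taylor polynomial of order $k$ is a combination of the products $\chi_{a_1}\cdots\chi_{a_s}$ with all $a_j\ge2$ and $\sum a_j\le k$. The coefficients again do not depend on $m$ or $x$.

## 4. The general case

From now on $\Phi$ stands for $\Phi_c$ with the constants of Theorem 3.1, and

$$R(P,Q)=D(P,Q)-\Phi(u),\qquad Q=(1+u)P,\quad u\in L^4(P).$$

For $4\le r\le\infty$, let $L_0^r(P)$ be the space of functions of mean zero in $L^r(P)$. By Hölder's inequality, $\Phi$ is a continuous polynomial on this space. The formula under study is

$$
D(P,Q)=D_0+D_1\chi_2(u)+D_2\chi_3(u)+D_3\chi_4(u)+D_4\chi_2(u)^2+o(\|Q-P\|_r^4), \tag{4.1}
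$$

for fixed $P$, as $\|Q-P\|_r\to0$. The case $r=4$ is formula (4.1) of Corcuera and Giummolè (1998).

DEFINITION 4.1. $D$ is *$L^r$-smooth at $P$* if there is a continuous polynomial $T$ on $L_0^r(P)$, of degree at most four, such that $D(P,(1+u)P)=T(u)+o(\|u\|_r^4)$ as $\|u\|_r\to0$ with $u\ge-1$.

This asks only that a Taylor expansion exist. Nothing is assumed about its form, or about its dependence on $P$.

THEOREM 4.1. *Let $D$ be monotone, regular and smooth, and let $P$ be any probability measure.*

(i) *If $Q\ll P$ and $\|Q-P\|_4<\infty$, then*

$$D(P,Q)=\Phi(u)+\lim_\alpha R(P_\alpha,Q_\alpha).$$

*For each fixed $\alpha$, $R(P_\alpha,Q_\alpha)=o(\|Q-P\|_4^4)$ as $\|Q-P\|_4\to0$.*

(ii) *For $4\le r\le\infty$, the following are equivalent:*

- (a) *the expansion* (4.1) *holds at $P$;*
- (b) *$D$ is $L^r$-smooth at $P$;*
- (c) *the finite remainders are uniform: for every $\varepsilon>0$ there is $\delta>0$ such that $|R(P_\alpha,Q_\alpha)|\le\varepsilon\|Q_\alpha-P_\alpha\|_r^4$ for all $\alpha$ whenever $\|Q-P\|_r<\delta$.*

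*The polynomial $T$ in* (b) *is necessarily $\Phi$.*

PROOF. (i) We have $Q_\alpha=(1+u_\alpha)P_\alpha$, where $u_\alpha=E(u\mid\mathcal A_\alpha)$, and conditional expectation contracts every $L^r$ norm. If $s$ is simple, then $\|u_\alpha-u\|_4\le2\|u-s\|_4$ as soon as $s$ is $\mathcal A_\alpha$-measurable. Thus $u_\alpha\to u$ in $L^4$ and $\Phi(u_\alpha)\to\Phi(u)$, and regularity gives the formula. The estimate for fixed $\alpha$ is Theorem 3.1, after the null atoms have been discarded by Lemma 2.1.

(ii) Clearly (a) implies (b). Assume (b), and let $u$ be simple with mean zero. By Lemma 2.1 and Theorem 3.1,

$$D(P,(1+tu)P)=\Phi(tu)+o(t^4).$$

Then $T(tu)-\Phi(tu)$ is a polynomial in $t$ of degree at most four which is $o(t^4)$, so it is zero. Simple functions of mean zero are dense in $L_0^r(P)$, so $T=\Phi$ by continuity. This proves (a).

Finally, (c) implies (a) by part (i) and $\|u_\alpha\|_r\le\|u\|_r$. The converse follows from the same inequality, because Lemma 2.1 gives $R(P_\alpha,Q_\alpha)=R(P,(1+u_\alpha)P)$. □

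*Remark.* The equivalence of (a) and (b) does not use regularity. Condition (c) is what the limiting step in the original proof uses without stating it.

*Remark.* Condition (b) is easily checked for an $f$-divergence $\int f(1+u)\,dP$, with $f$ convex and of class $C^4$ near $1$. Let $\rho(u)$ be $f(1+u)$ minus its fourth order Taylor polynomial. For each $\varepsilon>0$ we have $|\rho(u)|\le\varepsilon u^4$ near $0$, which gives (b) for $r=\infty$. If also $|f(s)|\le C(1+s^r)$ on $[0,\infty)$ for some finite $r>4$, then $|\rho(u)|\le\varepsilon u^4+C_\varepsilon|u|^r$, which gives (b) for that $r$. For expansions of $f$-divergences in the $\chi_k$, see Nielsen and Hadjeres (2019).

### 4.1 *Two counterexamples*

We now show that the conditions in Theorem 4.1(ii) do not follow from monotonicity, regularity and smoothness. We use the standard fact that the Kullback–Leibler divergence and $\chi_2$, both set equal to $+\infty$ unless $Q\ll P$, are monotone and regular (Liese and Vajda (2006)).

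*Example* 4.1. The Kullback–Leibler divergence is smooth, and for $\|u\|_\infty<1$,

$$D(P,Q)=\int(1+u)\log(1+u)\,dP=\sum_{k\ge2}\frac{(-1)^k}{k(k-1)}\chi_k(u).$$

Thus $R$ is the part of this series with $k\ge5$. Let $P$ be uniform on $(0,1)$. Let $u$ equal $1/2$ on $(0,\varepsilon)$, $-1/2$ on $(\varepsilon,2\varepsilon)$, and $0$ elsewhere. The odd moments vanish and $\|Q-P\|_4^4=\varepsilon/8\to0$, whereas

$$R(P,Q)\ge\frac{\chi_6(u)}{30}=\frac{\varepsilon}{960}=\frac{\|Q-P\|_4^4}{120}.$$

So (4.1) fails for $r=4$. By the last assertion of Theorem 4.1, no other choice of constants can restore it.

A similar concentration effect, at second order, is noted by Sason (2026, Remark 8). By the preceding remark, Example 4.1 disappears when $r>4$. The next result shows that changing the norm, or letting $Q$ approach $P$ along a straight line, does not repair the general statement.

PROPOSITION 4.1. *There is a monotone, regular and smooth divergence $D$, equal to $\chi_2$ near the diagonal of every $S_{m-1}\times S_{m-1}$, with the following property. If $P_\theta$ has density $(1+\theta s)/2$ on $-1<s<1$, then*

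$$\limsup_{\theta\downarrow0}\ \theta^{-3}R(P_0,P_\theta)=+\infty .$$

*In particular,* (4.1) *fails at $P_0$ for every $4\le r\le\infty$.*

The construction is deferred to the Appendix.

### 4.2 *The parametric case*

Let $D$ be monotone and smooth, and let $\{P_\theta\}$ be a parametric model. Suppose that, for some $r\ge4$, $D$ is $L^r$-smooth at $P_\theta$ and $\|P_{\theta'}-P_\theta\|_r=O(|\theta'-\theta|)$. Then (4.1) holds for $D(P_\theta,P_{\theta'})$ with remainder $o(|\theta'-\theta|^4)$. This is formula (4.2) of Corcuera and Giummolè (1998), from which they derive their expression in terms of the Fisher metric and the $\alpha$-connections. Proposition 4.1 shows that the assumption of $L^r$-smoothness cannot simply be omitted, even for a model that is linear in $\theta$.

### 4.3 *Concluding remarks*

The form of the expansion is an algebraic fact. The five terms correspond to the five partitions

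$$\emptyset,\quad(2),\quad(3),\quad(4),\quad(2,2)$$

of integers up to four that have no part equal to one. The existence of an expansion on an infinite sample space is a separate, analytic matter, which regularity does not settle.

## 5. Appendix

PROOF OF PROPOSITION 4.1. Take nonzero $C^\infty$ functions $\varphi_1,\varphi_2,\dots:\mathbb R\to[0,1]$ with pairwise disjoint compact supports in $(0,1)$. Put

$$b_n=\frac{2^{-n}}{1+\sum_{j\le n}\|\varphi_j''\|_\infty},\qquad a_n=b_n\prod_{j\le n}\frac12\int_0^1\varphi_j(s)\,ds,\qquad t_n=\frac{a_n}{n}.$$

Then $0<t_n<1$ and $t_n\to0$. If $Q=(1+u)P$ with $u\in L^2(P)$, define

$$D(P,Q)=\chi_2(u)+\Psi(u),\qquad \Psi(u)=\sum_{n\ge1}b_nt_n^2\prod_{j\le n}\int\varphi_j(u/t_n)\,dP .$$

In all other cases put $D(P,Q)=+\infty$.

*Smoothness.* The $n$-th product vanishes unless $u$ takes at least $n$ distinct values. On $S_{m-1}\times S_{m-1}$ the series therefore has at most $m$ nonzero terms. Each is $C^\infty$, and each vanishes near the diagonal because $\varphi_1$ vanishes near $0$. So $D$ is smooth, $\Phi=\chi_2$ and $R=\Psi$.

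*Monotonicity.* We may assume $D(P,Q)<\infty$. Given a kernel $K$, let $(X,Y)$ have distribution $P(dx)K(x,dy)$. Then $KQ=(1+u')KP$, where $u'(Y)=E(u(X)\mid Y)$. Write $U=u(X)$, $U'=u'(Y)$ and

$$\Delta=\chi_2(u)-\chi_2(u')=E(U-U')^2 .$$

For a smooth $g$ with compact support, $E[g'(U')(U-U')]=0$. Taylor's formula thus gives

$$|Eg(U)-Eg(U')|\le\tfrac12\|g''\|_\infty\,\Delta .$$

Apply this to $g=\varphi_j(\cdot/t_n)$. Since all the factors in $\Psi$ lie in $[0,1]$,

$$|\Psi(u)-\Psi(u')|\le\frac{\Delta}{2}\sum_{n\ge1}b_n\sum_{j\le n}\|\varphi_j''\|_\infty\le\frac\Delta2 .$$

Consequently

$$0\le D(P,Q)-D(KP,KQ)\le\tfrac32\Delta. \tag{5.1}$$

*Regularity.* If $D(P,Q)<\infty$, apply (5.1) to the restriction to $\mathcal A_\alpha$. Then $\Delta\to0$, because $\chi_2$ is regular. If $D(P,Q)=\infty$, then $\chi_2$ is infinite too, and $D\ge\chi_2$ gives $D(P_\alpha,Q_\alpha)\to\infty$.

*The remainder.* For the pair $(P_0,P_\theta)$ we have $u(s)=\theta s$. Taking $\theta=t_n$ and keeping only the $n$-th term of $\Psi$, we obtain

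$$R(P_0,P_{t_n})\ge a_nt_n^2=n\,t_n^3 .$$

Since $\|P_\theta-P_0\|_r\le\theta$ for every $r$, both assertions follow. □

## References

Campbell, L. (1986). An extended Čencov characterization of the information metric, *Proc. Amer. Math. Soc.*, **98**, 135–141.

Čencov, N. (1972). *Statistical Decision Rules and Optimal Inference*, Nauka, Moscow (English translation (1982), American Mathematical Society, Providence).

Corcuera, J. M. and Giummolè, F. (1998). A characterization of monotone and regular divergences, *Ann. Inst. Statist. Math.*, **50**, 433–450.

González, M., Gonzalo, R. and Jaramillo, J. A. (1999). Symmetric polynomials on rearrangement-invariant function spaces, *J. London Math. Soc.*, **59**, 681–697.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory, *IEEE Trans. Inform. Theory*, **52**, 4394–4412.

Nemirovskii, A. S. and Semenov, S. M. (1973). On polynomial approximation of functions on Hilbert space, *Math. USSR-Sb.*, **21**, 255–277.

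Nielsen, F. and Hadjeres, G. (2019). On power chi expansions of $f$-divergences, arXiv:1903.05818.

Sason, I. (2026). Relative entropy under ordered chi-squared constraints: sharp bounds and extremizers, arXiv:2611.24607.

Schwachhöfer, L., Ay, N., Jost, J. and Lê, H. V. (2017). Congruent families and invariant tensors, arXiv:1705.11014.
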